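# Group sparsity-based fusion regularized clustering: Convergence of ADMM with large fixed penalties for almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group sparsity-based fusion regularized clustering (GSFRC) combines a convex fusion penalty with an $l_{2,p}$ term and an $l_q$ term, where $p,q\in[0,1)$. Xing, Kong, Wang and Xiu proved that their alternating direction method of multipliers (ADMM) converges under an assumption on the multipliers that it generates. We replace this assumption by conditions on the problem. Throughout, the $l_q$ term has positive weight and the fixed penalty exceeds a data-dependent threshold. For $q>0$ the algorithm is unchanged. For $q=0$ its three constraints receive different fixed penalties. For all data and all initial points, the iterates are bounded and identify a support in finitely many steps. The whole sequence converges to a Karush–Kuhn–Tucker (KKT) point whenever a primal error bound holds at the stationary points. This covers almost every data matrix, with a linear rate. When $p=q=0$ it covers every data matrix, and the limit is a local minimizer. For rational $p,q$, the almost-everywhere statement also holds with Gaussian nearest-neighbor weights computed from the data.

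**Keywords:** fusion regularized clustering; group sparsity; alternating direction method of multipliers; support identification; linear convergence

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

Fusion regularized clustering assigns a centroid to each observation and penalizes differences between centroids [1–3]. To discard uninformative features, Wang et al. [4] added a group lasso term, and Chen et al. [5] added a sparse group lasso term. Xing et al. [6] made both sparsity terms nonconvex. For a data matrix $A\in\mathbb R^{n\times d}$, their GSFRC model is

$$
\min_X\ \tfrac12\|X-A\|_F^2+g(DX)+r_1(X)+r_2(X), \tag{1.1}
$$

where $D$ is the difference matrix of a graph on the observations with edge set $\mathcal E$, and

$$
g(E)=\alpha\sum_{\iota\in\mathcal E}\omega_\iota\|E_{\iota\cdot}\|_2,\qquad
r_1(X)=\gamma(1-\eta)\sum_j\beta_j^p\|X_{\cdot j}\|_2^p,\qquad
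r_2(X)=\gamma\eta\sum_{i,j}|X_{ij}|^q .
$$

Here $\alpha,\gamma,\omega_\iota,\beta_j>0$, $p,q\in[0,1)$ and $0^0=0$. We assume $\eta\in(0,1]$ throughout.

The ADMM of [6] uses the splitting $DX=E$, $X=F$, $X=\bar F$ with a fixed penalty $\tau$. The main theorem of that paper, Theorem 4.4, gives convergence to a KKT point under its Assumption 4.1. This requires the multipliers $\Upsilon_2^{(t)}$ to be bounded and to satisfy

$$
\|\Upsilon_2^{(t+1)}-\Upsilon_2^{(t)}\|_F^2\le\theta_0\|X^{(t+1)}-X^{(t)}\|_F^2+\tau(\varepsilon^{(t)}-\varepsilon^{(t+1)}), \tag{1.2}
$$

where $0\le\theta_0<\tau^2+\tau/2$, $\varepsilon^{(t)}\downarrow0$ and $\sum_t\sqrt{\varepsilon^{(t)}-\varepsilon^{(t+1)}}<\infty$. The assumption concerns the entire generated sequence. It is supported numerically in [6], and its justification is left for future work.

The general theory of nonconvex ADMM does not settle this question. The analyses in [7, 8] rely on a smooth block and a range condition, and [9] relies on restricted strong convexity. Other methods use increasing penalties with smoothing [10], vanishing step sizes [11], or safeguards [12]. Xie et al. [13] obtained local convergence for polyhedral terms.

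The closest result is due to Lin et al. [14], who treat large fixed penalties without a smooth last block. Their nonsmooth term is Lipschitz and weakly convex, and their constraint set is uniformly prox-regular. They also assume graph subtransversality, an error bound that involves the multipliers. The sparsity terms in (1.1) are non-Lipschitz and may be discontinuous, so they lie outside this class.

The contributions of this paper are threefold. The algorithmic results hold for all sufficiently large $\tau$, with a threshold independent of the initial point. They concern the unchanged algorithm when $q>0$. When $q=0$, they concern fixed penalties $(\sigma^4\tau,\sigma^2\tau,\tau)$ with a small $\sigma$.

1) For all data, we prove boundedness and finite support identification. The iterates eventually stay within any prescribed distance of the KKT set, the threshold on $\tau$ depending on that distance.

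2) We prove convergence of the whole sequence under a primal error bound at the stationary points. Neither strict complementarity nor an error bound for the multipliers is needed. For $p=q=0$ the condition holds for all data.

3) For almost every $A$, we prove that this condition holds and that convergence is linear, so that (1.2) becomes a conclusion. For rational $p,q$, this remains true with Gaussian nearest-neighbor weights built from $A$.

Several ingredients come from earlier work. We use the Douglas–Rachford form of ADMM [15] and the gap in the range of thresholding maps [16, 17]. Moreau envelopes serve as Lyapunov functions in [18, 19]. The argument with noncritical levels follows [20, 21], the genericity argument is in the spirit of [22], and the multiplier estimate used for the linear rate is Robinson's [23].

Section 2 fixes notation. Section 3 studies stationary points and their generic properties. Section 4 states the algorithm and proves the main result, Theorem 4.7. Section 5 concludes.

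## 2. Preliminaries

This section collects the notation and the required facts about proximal operators.

### 2.1. Notations and terminology

We identify $X$ and $A$ with vectors $x,a\in\mathbb R^N$, where $N=nd$, and write $\|\cdot\|$ for the Euclidean norm. A *column* also means the corresponding subset of $[N]=\{1,\dots,N\}$. For $L\subset[N]$, let $\mathbb R^L$ be the space of vectors supported in $L$, and let $x_L$ be the projection of $x$ onto it. The sets $L$ and $J$ are always complementary.

The orthogonal projector onto a subspace $W$ is $P_W$. The symbol $\partial$ denotes the limiting subdifferential [24], and $\operatorname{ri}$ denotes the relative interior. The *data* are $A$, $D$ and all parameters in (1.1).

### 2.2. Proximal operators

Let $\operatorname{Prox}_h(z)=\arg\min_y\{h(y)+\frac12\|y-z\|^2\}$. Its graph is closed when $h$ is finite, nonnegative and lower semicontinuous. The next lemma is standard [16, 17].

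**Lemma 2.1.** *Let $\nu,\tau>0$, $s\in[0,1)$ and $y\in\operatorname{Prox}_{(\nu/\tau)\|\cdot\|^s}(z)$. Then $\|z-y\|\le C_s(\nu/\tau)^{1/(2-s)}$, where $C_s$ depends only on $s$. If $y\ne0$, then*

$$
\tau(z-y)=\nu s\|y\|^{s-2}y,\qquad \|y\|\ge\big(2\nu(1-s)/\tau\big)^{1/(2-s)}. \tag{2.1}
$$

*Proof.* If $y\neq0$, Fermat's rule gives the equality. Comparing the objective values at $y$ and $0$ then gives the lower bound, and the two together bound $\|z-y\|$. If $y=0$, comparison with the value at $z$ gives $\frac12\|z\|^2\le\nu\|z\|^s/\tau$. □

## 3. Optimality conditions

**Definition 3.1** ([6]). We call $x$ a *KKT point* if there are $P\in\partial g(Dx)$, $G\in\partial r_1(x)$ and $\bar G\in\partial r_2(x)$ such that $x-a+D^\top P+G+\bar G=0$.

Fix $L\subset[N]$. Let $r_L$ be the sum of the terms of $r_2$ indexed by $L$ and the terms of $r_1$ whose columns meet $L$, omitting all terms with exponent zero or weight zero. It is smooth on the open set $\mathcal O_L$ where each retained term has a nonzero argument. Put

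$$
\Phi_L(x)=\tfrac12\|x-a\|^2+g(Dx)+r_L(x)\quad(x\in\mathbb R^L),\qquad \Phi_L(x)=+\infty\quad(x\notin\mathbb R^L).
$$

We call $(L,\bar x)$ a *stationary pair* if $\bar x\in\mathbb R^L\cap\mathcal O_L$ and $0\in\partial\Phi_L(\bar x)$. Since $\partial|\cdot|^q(0)=\mathbb R$, such an $\bar x$ is a KKT point. Conversely, every KKT point forms a stationary pair with its support.

For a stationary pair, let $S=\{\iota:(D\bar x)_{\iota\cdot}=0\}$ be the set of fused edges, and define

$$
\begin{aligned}
f(x)&=\tfrac12\|x-a\|^2+r_L(x)+\alpha\sum_{\iota\notin S}\omega_\iota\|(Dx)_{\iota\cdot}\|,\\
\mathcal B&=\{P:\ \|P_{\iota\cdot}\|\le\alpha\omega_\iota\ (\iota\in S),\ \ P_{\iota\cdot}=0\ (\iota\notin S)\},\\
\mathcal C&=D^\top\mathcal B+\mathbb R^J,\qquad \chi(x)=\sup_{b\in\mathcal C}\langle b,x\rangle,\\
U&=\{x\in\mathbb R^L:(Dx)_{\iota\cdot}=0\ (\iota\in S)\}.
\end{aligned} \tag{3.1}
$$

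The set $\mathcal C$ is closed, convex and symmetric, and it spans $U^\perp$. We have $\Phi_L=f+\chi$, with $f$ smooth near $\bar x$. The set $\partial\chi(x)$ consists of the maximizers of $\langle\cdot,x\rangle$ over $\mathcal C$. Stationarity means that $\bar b:=-\nabla f(\bar x)\in\mathcal C$.

**Definition 3.2.** The data are *regular* if every stationary pair $(L,\bar x)$ admits a constant $C$ such that

$$
\|x-\bar x\|\le C\operatorname{dist}(0,\partial\Phi_L(x))\quad\text{for all }x\text{ near }\bar x. \tag{3.2}
$$

The data are *strictly complementary* if $\bar b\in\operatorname{ri}\mathcal C$ for every stationary pair.

Condition (3.2) is strong metric subregularity of $\partial\Phi_L$. It allows saddle points and nonunique multipliers.

**Theorem 3.3.**

*1) If $p=q=0$, all data are regular.*

*2) Fix all data except $A$. For Lebesgue-almost every $A$, the data are regular and strictly complementary.*

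*3) Let $p,q$ be rational, and fix $\alpha,\gamma,\eta,\beta$ and $\phi\ge0$. The conclusion of 2) also holds when $\mathcal E$ is a nearest-neighbor graph of $A$ and $\omega_\iota=\exp(-\phi\|(DA)_{\iota\cdot}\|^2)$.*

*Proof.* 1) In this case $r_L=0$, so $\Phi_L$ is strongly convex.

2) There are finitely many pairs $(L,S)$, so fix one. Let $\mathcal O$ be the set of $x\in U\cap\mathcal O_L$ with $(Dx)_{\iota\cdot}\neq0$ for all $\iota\notin S$. The smooth map

$$
T:\mathcal O\times U^\perp\to\mathbb R^N,\qquad T(x,b)=\nabla f(x)+a+b,
$$

does not depend on $a$, and its domain has dimension $N$. Every stationary pair with this $(L,S)$ satisfies $T(\bar x,\bar b)=a$.

The relative boundary of $\mathcal C$ is null in $U^\perp$. Hence $T(\mathcal O\times(\mathcal C\setminus\operatorname{ri}\mathcal C))$ is null. By Sard's theorem, so is the set of critical values of $T$. For $a$ outside these two sets, $\bar b\in\operatorname{ri}\mathcal C$ and the Hessian of $f|_U$ at $\bar x$ is nonsingular.

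To prove (3.2), it suffices to consider $\zeta\in\partial\Phi_L(x)$ with $x-\bar x$ and $\zeta$ small. Then $\zeta-\nabla f(x)$ lies in $\operatorname{ri}\mathcal C$ and maximizes $\langle\cdot,x\rangle$ over $\mathcal C$. This forces $x\in U$. Moreover $P_U\nabla f(x)=P_U\zeta$, so nonsingularity gives $\|x-\bar x\|\le C\|\zeta\|$.

3) There are finitely many graphs, so fix one. If $\phi=0$, apply 2). Let $\phi>0$. The set of $(a,\omega)$ for which the conclusion fails is semialgebraic by the Tarski–Seidenberg theorem. It is null by 2) and Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial $\sum_kR_k(a)\omega^k$, where $k$ ranges over finitely many multi-indices with $R_k\not\equiv0$.

Substituting the Gaussian weights gives the analytic function

$$
\sum_kR_k(a)e^{-\phi H_k(a)},\qquad H_k(a)=\sum_\iota k_\iota\|(DA)_{\iota\cdot}\|^2 .
$$

The quadratic forms $H_k$ are distinct, because for $\iota=(i,i')$ the coefficient of $A_{i1}A_{i'1}$ is $-2k_\iota$. Choose $a_0$ such that the numbers $H_k(a_0)$ are distinct and all $R_k(a_0)\ne0$. Along $sa_0$ with $s\to\infty$, the term with the smallest $H_k(a_0)$ dominates. The analytic function is thus not identically zero, and its zero set is null. □

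## 4. Optimization algorithm

This section states the ADMM, proves that it identifies a support, and then establishes convergence.

### 4.1. Algorithm design

Fix $\sigma\in(0,1]$. Give the constraints $DX=E$, $X=F$ and $X=\bar F$ the penalties $\sigma^4\tau$, $\sigma^2\tau$ and $\tau$, and denote their multipliers by $P$, $G$ and $\bar G$. Put

$$
Kx=(\sigma^2DX,\sigma X,X),\qquad y=(y_0,y_1,y_2)=(\sigma^2E,\sigma F,\bar F),\qquad \tau u=(P/\sigma^2,G/\sigma,\bar G),
$$

$$
h(y)=g(y_0/\sigma^2)+r_1(y_1/\sigma)+r_2(y_2),\qquad M=K^\top K\succeq I,\qquad \Pi=KM^{-1}K^\top .
$$

Thus $\Pi$ is the orthogonal projector onto the range of $K$.

**Algorithm 1.** Choose any $(x^0,u^0)$. For $t=0,1,\dots$, compute

$$
\begin{aligned}
y^t&\in\operatorname{Prox}_{h/\tau}(Kx^t+u^t),\\
x^{t+1}&=(I+\tau M)^{-1}\big(a+\tau K^\top(y^t-u^t)\big),\\
u^{t+1}&=u^t+Kx^{t+1}-y^t .
\end{aligned}
$$

For $\sigma=1$ this is exactly Algorithm 1 of [6]. The cost of an iteration does not depend on $\sigma$. A *run* is any sequence generated in this way, with any selection of proximal points.

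Define

$$
\Delta^t=y^t-Kx^t,\qquad w^t=u^t-\Delta^t,\qquad v^t=Kx^t-u^t .
$$

The updates give $v^{t+1}=v^t+\Delta^t$ and $u^{t+1}=w^t+K(x^{t+1}-x^t)$. For $t\ge1$, they also give

$$
\tau K^\top u^t=a-x^t,\qquad \tau M(x^{t+1}-x^t)=a-x^{t+1}-\tau K^\top w^t . \tag{4.1}
$$

Since $x^t=(I+\tau M)^{-1}(a+\tau K^\top v^t)$, we have

$$
\|x^t\|\le\|a\|+\|v^t\|,\qquad \|x^{t+1}-x^t\|\le\|K(x^{t+1}-x^t)\|\le\|\Pi\Delta^t\|. \tag{4.2}
$$

For every orthogonal projector $Q$, expanding the square gives

$$
\|Qv^{t+1}\|^2=\|Qv^t\|^2-\|Q\Delta^t\|^2-2\langle Qy^t,w^t\rangle+2\langle QKx^t,u^t\rangle. \tag{4.3}
$$

The vector $w^t=Kx^t+u^t-y^t$ is the proximal residual. Lemma 2.1 and the form of $g$ show that, for $\tau\ge1$,

$$
\langle y^t,w^t\rangle\ge0,\qquad \|w_0^t\|\le C/\tau,\qquad \|w^t\|\le C\tau^{-1/2}. \tag{4.4}
$$

The first inequality holds for every $\tau>0$, and separately for each term of $h$.

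From now on, $C$ and $c$ denote positive constants that may depend on the data and $\sigma$, but not on $\tau$, $t$ or the run. Thresholds implicit in "large $\tau$" are also independent of the run. "Eventually" means beyond an index that may depend on the run. Within one step, we often omit $t$ and write $+$ for $t+1$.

### 4.2. Support identification

**Lemma 4.1.** *There is a constant $R$ such that, for $\tau\ge1$, every run is bounded and eventually satisfies*

$$
\|x^t\|\le R,\qquad\|\Pi u^t\|\le C/\tau,\qquad\|u^t\|+\|\Delta^t\|\le C\tau^{-1/2}.
$$

*Proof.* We have $\tau\Pi u^t=KM^{-1}(a-x^t)$ and $(I-\Pi)u^t=(I-\Pi)w^{t-1}$. Hence $\|v^t\|\le C(1+\|x^t\|)$. Taking $Q=I$ in (4.3) gives

$$
\|v^{t+1}\|^2\le\|v^t\|^2-\tfrac2\tau\langle x^t,x^t-a\rangle .
$$

If $\|x^t\|\ge\|a\|+1$, then $\|v^t\|^2$ decreases by at least $2/\tau$. Otherwise $\|v^{t+1}\|\le C$. The second case must occur, and afterwards $\|v^t\|\le C$ forever. The claims follow from (4.2), (4.4) and the two formulas for $u^t$. □

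The next lemma is the only place where a small $\sigma$ is needed.

**Lemma 4.2.** *Let $q=0$. There is $\sigma_0\in(0,1]$, depending only on $n,d,D,\eta$, such that the following hold for $\sigma\le\sigma_0$, large $\tau$ and every run.*

*1) The set of zero entries of $y_2^t$ is eventually a fixed set $J_0$.*

*2) If $p=0$ and $\eta<1$, then eventually $y_1^t$ is nonzero on every column not contained in $J_0$.*

*Proof.* In this proof, constants in $O(\cdot)$ depend only on $n,d,D,\eta$. The symbol $o(\cdot)$ refers to $\tau\to\infty$ with $\sigma$ fixed. We consider only times at which Lemma 4.1 applies.

1) Block 2 applies hard thresholding at $\kappa=\sqrt{2\gamma\eta/\tau}$. If $p=0$, block 1 thresholds columns at $\kappa_1=\kappa\sqrt{(1-\eta)/\eta}$, whatever $\sigma$ is. If $p>0$, then $w_1=o(\kappa)$. In both cases $w_0=o(\kappa)$. Hence $w$ and $u$ are $O(\kappa)$. Since $K^\top u=o(\kappa)$,

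$$
u_2=-\sigma u_1-\sigma^2D^\top u_0+o(\kappa)=O(\sigma\kappa).
$$

The next argument of the thresholding map is $x^{t+1}+u_2^{t+1}=y_2^t+2u_2^{t+1}-u_2^t$. For small $\sigma$, a zero entry of $y_2^t$ therefore stays zero. This proves 1). It also shows that eventually $x$ and $w_2$ are $O(\sigma\kappa)$ on $J_0$, while $w_2=0$ off $J_0$.

2) Fix a column not contained in $J_0$. Since $K$ acts column by column, we may restrict all vectors to this column. We also divide them by $\kappa_1$. Put $N_t=\|v^t\|^2$. Hard thresholding gives $\langle y_1,w_1\rangle=\langle y_2,w_2\rangle=0$. Whenever $\|x^t\|=O(1/\sigma)$, it follows from (4.1), (4.3) and (4.4) that

$$
N_t=\|Kx^t\|^2+\|u^t\|^2+o(1),\qquad N_{t+1}=N_t-\|\Delta^t\|^2+o(1). \tag{4.5}
$$

If $y_1^t=0$, then $\|\sigma x^t+u_1^t\|\le1$, so (4.5) applies. Moreover $\sigma y_2^t=\sigma\Delta_2^t-\Delta_1^t$ and $\|y_2^t\|\ge\kappa/\kappa_1$. Thus $\|\Delta^t\|\ge c$, and $N_t$ drops by a fixed amount. In particular, $y_1^t$ cannot vanish for all large $t$.

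Next suppose that $N_t\le\sigma^{-2}+\frac12$. Then (4.5) applies and gives $(1+\sigma^2)\|x^t\|^2\le\sigma^{-2}+\frac12+o(1)$. Hence $\sigma\|x^t\|\le1-c$. If $y_1^t\ne0$, then $\|y_1^t\|\ge1$, and again $\|\Delta^t\|\ge c$. So $N_t$ would drop by a fixed amount at this and every later step, which is impossible. Therefore, eventually,

$$
N_t>\sigma^{-2}+\tfrac12 . \tag{4.6}
$$

It remains to exclude a late transition with $y_1^{t-1}\neq0$ and $y_1^t=0$. At such a transition $w_1^{t-1}=0$, so (4.1) gives

$$
M(x^t-x^{t-1})=-w_2^{t-1}+o(1).
$$

Since $M=I+O(\sigma^2)$, the increment $x^t-x^{t-1}$ is $O(\sigma)$, and it is $O(\sigma^3)$ off $J_0$. From $u^t=w^{t-1}+K(x^t-x^{t-1})$ we obtain $u^t=O(\sigma)$, and $u_1^t=O(\sigma^4)$ off $J_0$.

Now $\|\sigma x^t+u_1^t\|\le1$ and $x^t_{J_0}=O(\sigma)$ imply $\|x^t\|^2\le\sigma^{-2}+O(\sigma^2)$. Using $\Delta_1^t=-\sigma x^t$ in (4.5), we find

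$$
N_{t+1}\le\|x^t\|^2+\sigma^4\|Dx^t\|^2+O(\sigma^2)\le\sigma^{-2}+O(\sigma^2).
$$

For small $\sigma$, this contradicts (4.6). □

For the rest of this subsection and in Subsection 4.3, assume that $\sigma\le\sigma_0$ if $q=0$. We distinguish three cases and call certain index sets *atoms*.

- **(A)** $q>0$. Put $J_0=\emptyset$. The atoms are the single entries.
- **(B)** $q=0$, $p>0$ and $\eta<1$. The atoms are the columns.
- **(C)** $q=0$, and $p=0$ or $\eta=1$. There are no atoms.

Let $J$ be a union of $J_0$ and some atoms. Let $Q_J$ be the projector onto $(K\mathbb R^L)^\perp$, which commutes with $\Pi$. Let $\mathcal W_J$ be the coordinate subspace formed by the entries $J$ of block 2 and, if $\eta<1$, the columns of block 1 contained in $J$. Then

$$
\mathcal W_J\subset\operatorname{range}Q_J,\qquad K^\top\mathcal W_J=\mathbb R^J,\qquad\|x_J\|\le\|Q_JKx\|\le\|K\|\|x_J\|. \tag{4.7}
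$$

The two sparsity terms overlap, so their multipliers can cancel on a zero column. This component lies in $\mathcal M_J=\mathcal W_J\cap\ker K^\top$ and need not decay. We separate it by putting

$$
m^t=P_{\mathcal M_J}v^t,\qquad z^t=Q_Jv^t-m^t,\qquad
\Theta^t_{J,B}=\|m^t\|^2+\max\{\|z^t\|^2,B^2/\tau^2\}.
$$

**Lemma 4.3.** *For each $\delta>0$ there are $\varepsilon(\delta),B(\delta)>0$ with the following property for large $\tau$. Let $t$ be late enough for Lemmas 4.1 and 4.2 to apply. Suppose that $\|x_J^t\|\le\varepsilon(\delta)$, and that $\|x_I^t\|\ge\delta$ for every atom $I\not\subset J$. Write $B=B(\delta)$.*

*1) If $P_{\mathcal W_J}y^t\ne0$, then $\Theta_{J,B}^{t+1}\le\Theta_{J,B}^t-\tau^{-2}$.*

*2) If $P_{\mathcal W_J}y^t=0$, then $m^{t+1}=m^t$ and $\|z^{t+1}\|^2\le(1-c)\max\{\|z^t\|^2,B^2/\tau^2\}$, where $c\in(0,1)$.*

*In both cases, $\Theta_{J,B}^{t+1}\le\Theta_{J,B}^t$.*

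*Proof.* We omit the subscript $J$ and allow constants to depend on $\delta$. They can be chosen uniformly over the finitely many sets $J$.

Put $w'=w-P_{\mathcal W}w$. We first claim that $\|w'\|\le C/\tau$. For block 0 this is (4.4), and $w_1=0$ if $\eta=1$. Every other sparsity term outside $\mathcal W$ has a nonzero argument, by the hypothesis and $\|\Delta\|\le C\tau^{-1/2}$, or by Lemma 4.2. If its exponent is positive, that argument has norm at least $\sigma\delta/2$. The claim follows from (2.1).

In case (A), put $b=\|(y_2)_J\|$ and $s=q$. In case (B), let $b$ be the norm of block 1 of $P_{\mathcal W}y$, and put $s=p$. In case (C), put $b=0$ and $s=1/2$. We have $x=y_2-\Delta_2$, $\sigma x=y_1-\Delta_1$ and $(y_2)_{J_0}=0$. Hence $\|x_J\|\le C(b+\|Q\Delta\|)$, and (4.7) gives

$$
\|QKx\|+\|Qy\|\le C(b+\|Q\Delta\|). \tag{4.8}
$$

Lemma 2.1 gives $\tau\langle y,P_{\mathcal W}w\rangle\ge cb^s$. Also,

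$$
\langle Qy,w\rangle=\langle y,P_{\mathcal W}w\rangle+\langle Qy,w'\rangle,\qquad
\langle QKx,u\rangle=\langle QKx,\Pi u\rangle .
$$

Substitution in (4.3) yields

$$
\|Qv^+\|^2\le\|Qv\|^2-\|Q\Delta\|^2-\frac{2cb^s}{\tau}+\frac C\tau(b+\|Q\Delta\|).
$$

For large $\tau$ we have $b\le\|x_J\|+\|\Delta\|\le2\varepsilon(\delta)$. Since $s<1$, we can choose $\varepsilon(\delta)$ so small that $Cb\le cb^s$. Young's inequality then gives

$$
\|Qv^+\|^2\le\|Qv\|^2-\tfrac12\|Q\Delta\|^2-cb^s/\tau+C/\tau^2 . \tag{4.9}
$$

We prove 2) first. Here $b=0$. Both $y$ and $Kx$ are orthogonal to $\mathcal M$, so $m^+=m$. The identity $Qv=QKx-Q\Delta-Qw'-P_{\mathcal W}w$ gives

$$
\|Qv+P_{\mathcal W}w\|\le C(\|Q\Delta\|+1/\tau). \tag{4.10}
$$

The vector $\Pi Qv=QKx-Q\Pi u$ satisfies the same bound, and hence so does $\Pi P_{\mathcal W}w$. Since $\mathcal M$ is the kernel of $\Pi$ on $\mathcal W$, we have $\operatorname{dist}(P_{\mathcal W}w,\mathcal M)\le C\|\Pi P_{\mathcal W}w\|$. Consequently,

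$$
\|z\|=\operatorname{dist}(Qv,\mathcal M)\le C(\|Q\Delta\|+1/\tau).
$$

By (4.9), $\|z^+\|^2\le(1-2c)\|z\|^2+C/\tau^2$ for some $c\in(0,\frac12)$. Taking $B^2=C/c$ proves 2).

For 1), let $\bar s=\max\{p,q\}<1$. If $b>0$, then (2.1) gives $b^s/\tau\ge c\tau^{-2/(2-\bar s)}$. If $b=0$, then (4.8) and (2.1) give

$$
\|Q\Delta\|^2\ge c\|P_{\mathcal W}y\|^2\ge c\tau^{-2/(2-\bar s)} .
$$

In either case, (4.9) implies $\Theta^+\le\Theta-c\tau^{-2/(2-\bar s)}+(C+B^2)\tau^{-2}$. Since $2/(2-\bar s)<2$, this proves 1) for large $\tau$. □

We now apply Lemma 4.3 on a finite sequence of scales.

**Lemma 4.4.** *There is $\delta>0$ such that, for large $\tau$, every run admits a set $J$ and a fixed vector $m\in\mathcal M_J$ for which eventually*

$$
y^t\perp\mathcal W_J,\qquad\operatorname{supp}y_2^t=L,\qquad\|\Delta^t\|+\|w^t+m\|\le C/\tau, \tag{4.11}
$$

*and $x_L^t$ lies in the compact set*

$$
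\mathcal X_L=\{x\in\mathbb R^L:\ \|x\|\le R,\ \ \|x_I\|\ge\delta\text{ for every atom }I\not\subset J\}\subset\mathcal O_L .
$$

*Proof.* Put $\delta_N=1$ and define, backwards in $k$,

$$
\varepsilon_k=\min\{\varepsilon(\delta_k)/2,\ \delta_k\},\qquad\delta_{k-1}=\varepsilon_k/(4\|K\|).
$$

We maintain a set $J$, obtained by adjoining $k$ atoms to $J_0$, such that

$$
\Theta^t_{J,B(\delta_k)}\le\varepsilon_k^2 . \tag{4.12}
$$

For large $\tau$, this holds at a late time with $k=0$, because $\|x_{J_0}\|\le\|\Delta\|$ and $\|u\|+\|\Delta\|\le C\tau^{-1/2}$. Whenever (4.12) holds, (4.7) gives $\|x_J^t\|\le\varepsilon_k+\|u^t\|\le2\varepsilon_k$.

If every atom $I\not\subset J$ satisfies $\|x_I^t\|\ge\delta_k$, then Lemma 4.3 preserves (4.12) at time $t+1$. Otherwise, adjoin an atom that violates this bound to obtain $J'$. Then $\|x_{J'}^t\|\le3\delta_k$. At the same time $t$, and for large $\tau$,

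$$
\Theta^t_{J',B(\delta_{k+1})}\le(3\|K\|\delta_k+C\tau^{-1/2})^2+B(\delta_{k+1})^2/\tau^2\le\varepsilon_{k+1}^2 .
$$

At most $N$ atoms can be adjoined. After the last one, Lemma 4.3 applies at every step with the same $J$ and $k$. Its first case occurs only finitely often, since $\Theta\ge0$. Thus eventually $y^t\perp\mathcal W_J$, $m^t=m$ and $\|z^t\|\le C/\tau$.

It follows that $Q_J\Delta^t=z^{t+1}-z^t$ has norm at most $C/\tau$. So does $(I-Q_J)\Delta^t=(I-Q_J)(\Pi u^t-w')$. The bound on $w^t+m$ now follows from (4.10). Finally, $\|x_J^t\|\le\|\Delta^t\|\le C/\tau$, so the remaining claims hold with $\delta=\delta_0/2$. □

### 4.3. Convergence analysis

Fix $L$ as in Lemma 4.4. There are finitely many possibilities, so all constants below can be chosen independently of $L$.

Let $\tilde r(y)$ be the sum of the terms of $h$ that correspond to those retained in $r_L$. Multiply it by a smooth compactly supported cutoff that equals one near $K\mathcal X_L$ and vanishes near its singularities. Keep the name $\tilde r$, and let $\ell\ge1$ be a Lipschitz constant of $\nabla\tilde r$. Let $\Phi$ be $\Phi_L$ with $r_L(x)$ replaced by $\tilde r(Kx)$. Then $\Phi=\Phi_L$ near $\mathcal X_L$, and $\Phi+\frac\ell2\|K\cdot\|^2$ is convex.

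Put $\tilde h(y)=g(y_0/\sigma^2)+\tilde r(y)$ and $\lambda^t=\tau(w^t+m)$. By (2.1), (4.1) and Lemmas 4.2 and 4.4, eventually

$$
\|\lambda^t\|\le C,\qquad\lambda^t\in\partial\tilde h(y^t)+\mathcal W_J,\qquad
\tau M(x^{t+1}-x^t)=a-x^{t+1}-K^\top\lambda^t . \tag{4.13}
$$

Our potential function is built from the Moreau envelope

$$
\Psi(x)=\min_\xi\{\Phi(\xi)+\ell\|K(\xi-x)\|^2\}.
$$

By strong convexity, the minimizer $\hat x$ is unique and Lipschitz in $x$. It satisfies $2\ell M(x-\hat x)\in\partial\Phi(\hat x)$. Put $\theta(x)=\|K(x-\hat x)\|$. The zeros of $\theta$ in $\mathcal X_L$ form the compact set

$$
Z=\{x\in\mathcal X_L:0\in\partial\Phi_L(x)\},
$$

and $\Psi=\Phi_L$ on $Z$. Using $\hat x$ as a trial point for $\Psi(x^+)$ gives

$$
\Psi(x^+)\le\Psi(x)+2\ell\langle x-\hat x,M(x^+-x)\rangle+\ell\|K(x^+-x)\|^2 . \tag{4.14}
$$

**Lemma 4.5.** *For each $\rho>0$ and large $\tau$, every run eventually satisfies $\operatorname{dist}(x^t,Z)\le\rho$.*

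*Proof.* We have $K\hat x-y\perp\mathcal W_J$. Weak convexity and (4.13) therefore give

$$
\tilde h(K\hat x)\ge\tilde h(y)+\langle\lambda,K\hat x-y\rangle-\tfrac\ell2\|K\hat x-y\|^2 .
$$

Add the gradient inequality for $\frac12\|\cdot-a\|^2$ at $x^+$. The vectors $y$, $Kx$, $Kx_L$ and $Kx^+$ are bounded and lie within $C/\tau$ of one another. Hence

$$
\Phi(\hat x)\ge\Phi(x_L)+\tau\langle x-\hat x,M(x^+-x)\rangle-\tfrac\ell2\theta^2-C/\tau .
$$

On the other hand, $\Phi(\hat x)+\ell\theta^2\le\Phi(x_L)+C/\tau^2$. With (4.14), we obtain

$$
\Psi(x^{t+1})\le\Psi(x^t)-\ell^2\theta(x^t)^2/\tau+C/\tau^2 . \tag{4.15}
$$

By compactness, $\theta$ is bounded away from zero at points close to $\mathcal X_L$ whose distance from $Z$ is at least $\rho/2$. Steps have length at most $C/\tau$. Thus a late iterate with $\operatorname{dist}(x^t,Z)>\rho$ is followed by at least $c\rho\tau$ iterates in that region. Along them, $\Psi$ falls by at least some $c_\rho>0$ that does not depend on $\tau$.

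Each point of $Z$ is a critical point of one of the finitely many smooth functions $f|_U$ in (3.1). By Sard's theorem, $\Psi(Z)$ is null. Choose finitely many levels outside $\Psi(Z)$ that divide the range of $\Psi$ near $\mathcal X_L$ into intervals shorter than $c_\rho$.

At points close to $\mathcal X_L$ where $\Psi$ is close to one of these levels, $\theta$ is bounded away from zero. For large $\tau$, (4.15) shows that $\Psi$ decreases at such points. Elsewhere it increases by at most $C/\tau^2$ per step. Hence $\Psi(x^t)$ never crosses a chosen level upwards, and it eventually stays in one interval. A fall of $c_\rho$ is then impossible. □

The next lemma adds a multiplier term to $\Psi$ and removes the error term in (4.15).

**Lemma 4.6.** *Suppose that $\bar x\in Z$ satisfies (3.2). There is $\rho>0$ such that, for large $\tau$, every run that eventually satisfies $\|x^t-\bar x\|\le\rho$ converges, and $x^t\to\bar x$. If also $\bar b\in\operatorname{ri}\mathcal C$, then the distance from $(x^t,y^t,u^t)$ to its limit is $O((1-c/\tau)^t)$, with an implied constant that may depend on the run.*

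*Proof.* We use the notation (3.1) at $\bar x$. Condition (3.2) at $\hat x$ gives $\|\hat x-\bar x\|\le C\theta$. Together with the Lipschitz continuity of $\hat x$, this yields

$$
c\theta\le\|x-\bar x\|\le C\theta\quad\text{near }\bar x. \tag{4.16}
$$

Put

$$
\psi(y)=\tilde r(y)+\alpha\sigma^{-2}\sum_{\iota\notin S}\omega_\iota\|(y_0)_{\iota\cdot}\|,\qquad
\mathcal K=\mathcal W_J+\{(P/\sigma^2,0,0):P\in\mathcal B\}.
$$

Then $K^\top\mathcal K=\mathcal C$, so $\Gamma=\{\pi\in\mathcal K:K^\top\pi=\bar b\}$ is nonempty. By (4.13), the vector $\pi^t=\lambda^t-\nabla\psi(y^t)$ is bounded and maximizes $\langle y^t,\cdot\rangle$ over $\mathcal K$. By (4.2) and (4.13),

$$
\tau M(x^+-x)=-\nabla f(x)-K^\top\pi+O(\|\Delta\|). \tag{4.17}
$$

Fix any $\bar\pi\in\Gamma$, and define

$$
\bar u=\frac{\nabla\psi(K\bar x)+\bar\pi}{\tau}-m,\qquad e^t=(I-\Pi)(u^t-\bar u),\qquad
V_t=\frac{\Psi(x^t)-\Psi(\bar x)}{\ell}+\|e^t\|^2 .
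$$

We shall prove, with $\rho$ and the threshold on $\tau$ independent of $\bar\pi$, that

$$
V_{t+1}\le V_t-\ell\,\theta(x^t)^2/\tau-\tfrac12\|\Delta^t\|^2 . \tag{4.18}
$$

*Step 1: an estimate on the critical cone.* Let $\mathcal G=\langle y,\pi-\bar\pi\rangle\ge0$. On $\mathbb R^L$, the function $\chi_0(\xi)=\chi(\xi)-\langle\bar b,\xi\rangle$ is continuous, nonnegative and positively homogeneous. Let $\mathcal T$ be its zero set. Compactness of the unit sphere gives, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that

$$
\operatorname{dist}(\xi,\mathcal T)\le\varepsilon\|\xi\|+C_\varepsilon\chi_0(\xi)\qquad(\xi\in\mathbb R^L).
$$

Let $\bar P=\sigma^2\bar\pi_0\in\mathcal B$. The function

$$
E\mapsto\sum_{\iota\in S}\big(\alpha\omega_\iota\|E_{\iota\cdot}\|-\langle\bar P_{\iota\cdot},E_{\iota\cdot}\rangle\big)
$$

is Lipschitz, uniformly in $\bar\pi$. It equals $\chi_0(x_L-\bar x)$ at $E=Dx_L$, and it equals $\mathcal G$ at $E=y_0/\sigma^2$. Since $\|x-x_L\|\le\|\Delta\|$, we obtain

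$$
\operatorname{dist}(x-\bar x,\mathcal T)\le C\varepsilon\theta+C_\varepsilon(\mathcal G+\|\Delta\|).
$$

Let $\hat b=2\ell M(x-\hat x)-\nabla f(\hat x)\in\partial\chi(\hat x)$. Then $\|\hat b-\bar b\|\le C\theta$. For $\xi\in\mathcal T$ we have $\langle\xi,\hat b\rangle\le\chi(\xi)=\langle\xi,\bar b\rangle$. Also $\bar x\perp\mathcal C$. Thus

$$
\langle x,\hat b-\bar b\rangle\le C\theta\operatorname{dist}(x-\bar x,\mathcal T).
$$

Choose first $\varepsilon$ and then $\rho$ small, recalling that $\theta\le C\rho$. This gives

$$
\langle x,\hat b-\bar b\rangle\le\tfrac\ell4\theta^2+\mathcal G+C\theta\|\Delta\|. \tag{4.19}
$$

*Step 2: descent.* Since $\hat b$ maximizes $\langle\cdot,\hat x\rangle$ over $\mathcal C$, and $K^\top\pi\in\mathcal C$,

$$
\langle x-\hat x,K^\top\pi-\hat b\rangle\ge\langle x,K^\top\pi-\hat b\rangle
=\mathcal G-\langle\Delta,\pi-\bar\pi\rangle-\langle x,\hat b-\bar b\rangle .
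$$

Weak convexity of $f$ gives

$$
\langle x-\hat x,\nabla f(x)+\hat b\rangle=2\ell\theta^2+\langle x-\hat x,\nabla f(x)-\nabla f(\hat x)\rangle\ge\ell\theta^2 .
$$

Combining these two bounds with (4.17) and (4.19), we get

$$
\tau\langle x-\hat x,M(x^+-x)\rangle\le-\tfrac{3\ell}4\theta^2+\langle\Delta,\pi-\bar\pi\rangle+C\theta\|\Delta\|. \tag{4.20}
$$

By the definitions,

$$
\pi-\bar\pi=\tau(u-\bar u)-\tau\Delta-\big(\nabla\psi(y)-\nabla\psi(K\bar x)\big). \tag{4.21}
$$

Moreover $\tau\Pi(u-\bar u)=KM^{-1}(\bar x-x)$ and $e^+=e-(I-\Pi)\Delta$. Therefore

$$
\langle\Delta,\pi-\bar\pi\rangle\le\frac\tau2\big(\|e\|^2-\|e^+\|^2+\|(I-\Pi)\Delta\|^2\big)-\tau\|\Delta\|^2+C\|\Delta\|(\theta+\|\Delta\|).
$$

Insert this and (4.20) into (4.14), and use $\|K(x^+-x)\|\le\|\Pi\Delta\|$. The result is

$$
V^+\le V-\frac{3\ell}{2\tau}\theta^2-\|\Delta\|^2+\frac C\tau\|\Delta\|(\theta+\|\Delta\|).
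$$

Young's inequality gives (4.18) for large $\tau$.

*Step 3: convergence.* The sequence $V_t$ is bounded below. By (4.16) and (4.18), $x^t\to\bar x$ and $\Delta^t\to0$. Hence $\|e^t\|$ converges for every choice of $\bar\pi\in\Gamma$.

The bounded sequence $\pi^t$ has a cluster point, which lies in $\Gamma$ by (4.17). Take it as $\bar\pi$. By (4.21), $e^t\to0$ along a subsequence, and therefore along the whole sequence. Thus $u^t\to\bar u$ and $y^t\to K\bar x$.

*Step 4: the linear rate.* Suppose that $\bar b\in\operatorname{ri}\mathcal C=K^\top\operatorname{ri}\mathcal K$. Choose $\pi^\circ\in\Gamma$ and $\varepsilon_*>0$ such that $\mathcal K$ contains the closed $\varepsilon_*$-ball about $\pi^\circ$ in $\operatorname{span}\mathcal K$. Choose $\zeta\in\operatorname{span}\mathcal K$ with $K^\top\zeta=\bar b-K^\top\pi$ and $\|\zeta\|\le C\|\bar b-K^\top\pi\|$. By convexity,

$$
\frac{\varepsilon_*\pi+\|\zeta\|\pi^\circ+\varepsilon_*\zeta}{\varepsilon_*+\|\zeta\|}\in\Gamma .
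$$

Since $\pi$ is bounded, this and (4.17) give $\operatorname{dist}(\pi,\Gamma)\le C\|\zeta\|\le C(\tau\|\Delta\|+\theta)$.

Let $V_t^*$ be the infimum of $V_t$ over $\bar\pi\in\Gamma$. It also satisfies (4.18), and it tends to zero. Hence it is nonnegative. By (4.21) and $\Psi(x)-\Psi(\bar x)\le\ell\|K(x-\bar x)\|^2$, we have $V_t^*\le C(\theta^2+\|\Delta\|^2)$. Consequently,

$$
V_{t+1}^*\le(1-c/\tau)V_t^*,\qquad\|v^{t+1}-v^t\|^2=\|\Delta^t\|^2\le2V_t^* .
$$

After decreasing $c$, the stated rate follows for $v^t$. It follows for $x^t$ by (4.2), and then for $u^t=Kx^t-v^t$ and $y^t=Kx^t+\Delta^t$. □

We can now state the main result.

**Theorem 4.7.** *Let $p,q\in[0,1)$ and $\eta\in(0,1]$. If $q>0$, let $\sigma\in(0,1]$ be arbitrary; the choice $\sigma=1$ is the algorithm of [6]. If $q=0$, let $\sigma\in(0,\sigma_0]$, with $\sigma_0$ from Lemma 4.2. The thresholds below are independent of the initial point and of the selection of proximal points.*

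*1) For all data and each $\rho>0$, there is $\tau_\rho$ such that every run with $\tau\ge\tau_\rho$ is bounded. The support of $\bar F^{(t)}$ is eventually constant, and $X^{(t)}$ eventually stays within $\rho$ of the set of KKT points.*

*2) If the data are regular, there is $\tau_0$ such that, for every $\tau\ge\tau_0$, the whole primal–dual sequence converges to a KKT point and associated multipliers.*

*3) If the data are also strictly complementary, the convergence in 2) is R-linear, and Assumption 4.1 of [6] holds.*

*4) The conclusions of 2) and 3) hold for almost every $A$ when the remaining data are fixed. For rational $p,q$, they also hold for almost every $A$ with the data-dependent graph and weights of Theorem 3.3.*

*5) If $p=q=0$, the conclusion of 2) holds for all data, and the limit is a local minimizer of (1.1).*

*Proof.* 1) This follows from Lemmas 4.1, 4.4 and 4.5, since $Z$ consists of KKT points.

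2) By (3.2), every point of the compact set $Z$ is isolated. Hence $Z$ is finite for each $L$. Choose $\rho$ smaller than all the radii from Lemma 4.6, and smaller than one third of the distance between any two points of the same $Z$. By Lemma 4.5 and $\|x^{t+1}-x^t\|\le C/\tau$, a run with large $\tau$ eventually stays within $\rho$ of a single point of $Z$. Lemma 4.6 gives convergence.

The limit satisfies

$$
K\bar x\in\operatorname{Prox}_{h/\tau}(K\bar x+\bar u),\qquad\tau K^\top\bar u=a-\bar x . \tag{4.22}
$$

Fermat's rule in each block now gives Definition 3.1.

3) Lemma 4.6 gives the rate. In particular, the squared multiplier increments are at most $C'\varsigma^t$ for some $C'>0$ and $\varsigma\in(0,1)$. Thus (1.2) holds with $\theta_0=0$ and $\varepsilon^{(t)}=C'\varsigma^t/(\tau(1-\varsigma))$.

4) Apply parts 2) and 3) of Theorem 3.3.

5) The data are regular by Theorem 3.3. By (2.1), the limit has support exactly $L$. It minimizes the convex function $\frac12\|x-a\|^2+g(Dx)$ on $\mathbb R^L$. Near the limit, $r_1+r_2$ is constant on $\mathbb R^L$ and is larger by at least $\gamma\eta$ off $\mathbb R^L$. Continuity of the convex part proves local minimality. □

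### 4.4. Necessity of a lower bound on the penalty

**Proposition 4.8.** *Suppose that some column of $A$ has a nonzero sum, and fix $\sigma\in(0,1]$. For all sufficiently small $\tau>0$, no run of Algorithm 1 converges.*

*Proof.* A limit would satisfy (4.22). Since $\langle K\bar x,\bar u\rangle\ge0$, we have $\langle\bar x,a-\bar x\rangle\ge0$, and so $\|\bar x\|\le\|a\|$. For small $\tau$, the lower bound in (2.1) then forces $\bar x=0$. Since $D\mathbf 1=0$, it follows that

$$
\mathbf 1^\top A=\tau\mathbf 1^\top(\sigma\bar u_1+\bar u_2).
$$

By Lemma 2.1, the norm of the right side is at most $C(\tau^{(1-p)/(2-p)}+\tau^{(1-q)/(2-q)})$. This tends to zero with $\tau$, a contradiction. □

## 5. Conclusions

For $\eta>0$ and a sufficiently large fixed penalty, the multiplier assumption of [6] is unnecessary for almost every data matrix. The ADMM then converges linearly from every initial point. It is unchanged when $q>0$, and it uses three fixed penalties when $q=0$. Convergence itself requires only the primal bound (3.2), which holds for all data when $p=q=0$.

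Three questions remain open here. The threshold on $\tau$ is not explicit and may be much larger than the values used in practice. For $q=0$, we do not prove convergence with three equal penalties. For data that are not regular, we prove support identification and approach to the KKT set, but not convergence of the whole sequence.
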